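\documentclass[times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Optimal Parameters Can Be Slow: The Sharp Rate of Core AFD and Double AFD for Analytic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f\in H^2(\D)$ be expanded by adaptive Fourier decomposition (Core AFD) or by its double interpolating version (Double AFD). For each algorithm and every large $N$ we construct a polynomial of degree $N$ that the algorithm only rotates and shrinks, by a factor at least $e^{-2/N}$ per step. It follows that, over the functions with Taylor coefficients bounded by $\rho^k$, $\rho<1$, the worst $n$-term error of either algorithm lies between $e^{-C\sqrt n}$ and $e^{-c\sqrt n}$, whereas the Fourier series has error $O(\rho^n)$. No positive majorant of the coefficients restores a uniform geometric rate. We also answer in the negative the question of Qian, Wu, Qu and Wang whether Double AFD is always an improvement of Core AFD. Either algorithm can have geometrically small error where the other has error at least $e^{-C\sqrt n}$, and this is the largest possible gap at a geometric rate.
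\end{abstract}
\end{frontmatter}

\section{Introduction: The Hardy Space and the Two AFDs}

We work in the Hardy space $H^2(\D)$ of the unit disc, with norm $\|\cdot\|$. For $a\in\D$ put
\[
e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad
\phi_a(z)=\frac{z-a}{1-\bar az},\qquad
S_af=\frac{f-\langle f,e_a\rangle e_a}{\phi_a},
\]
so that $\langle f,e_a\rangle=\sqrt{1-|a|^2}f(a)$. \emph{Core AFD} (\cite{QW1}) selects a maximum point $a$ of $|\langle f,e_a\rangle|$ and continues with $S_af$. Qian, Wu, Qu and Wang (\cite{DAFD}) observed that $S_af$ then vanishes at $a$, so that $S_a^2f=S_af/\phi_a$. Continuing with $S_a^2f$ gives their \emph{Double AFD}, or \emph{D-AFD}. With $m=1$ for Core AFD and $m=2$ for D-AFD, both algorithms read
\begin{equation}\label{run}
f_1=f,\qquad a_k\in\arg\max_{a\in\D}|\langle f_k,e_a\rangle|,\qquad f_{k+1}=S_{a_k}^mf_k .
\end{equation}
They produce the orthogonal decomposition
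\[
f=\sum_{k=1}^n\langle f_k,e_{a_k}\rangle\,e_{a_k}\prod_{l<k}\phi_{a_l}^m+f_{n+1}\prod_{l\le n}\phi_{a_l}^m ,
\]
whose error is $E_n^{(m)}(f)=\|f_{n+1}\|$. We call a sequence (\ref{run}) a \emph{run}. Maximum points need not be unique, and our estimates hold for every run.

Both expansions converge. Their errors are at most $M/\sqrt n$ when $f$ is a series of normalized kernels whose coefficients have $\ell^1$ norm at most $M$ (\cite{QW2,DAFD}, by the method of \cite{DT}). For smooth signals one expects far more. When all the poles are optimized together, adaptive sums can be much faster than Fourier sums (\cite{PP}). Such optimal approximants interpolate twice at each reflected pole (\cite{ML}), which typically doubles the number of correct digits (see \cite{Tr}). In the experiments of \cite{DAFD}, D-AFD is indeed about twice as fast as Core AFD (see also \cite{Q}), and \cite[\S 8]{DAFD} asks for a proof of its superiority. So there are two questions. How fast are the algorithms on smooth signals, and is one of them better than the other?

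This paper answers both in the worst-case sense. The main step (Theorem \ref{wave}) is the construction, for each $m$ and each large $N$, of a polynomial $p$ of degree $N$ whose remainders are multiples of rotations of $p$, with
\begin{equation}\label{i1}
E_n^{(m)}(p)\ge e^{-2n/N}\|p\|\qquad\text{for all }n.
\end{equation}
From this we obtain (Theorem \ref{rate}), for $0<\rho<1$, $\alpha>0$ and both values of $m$,
\begin{equation}\label{i2}
-\log\,\sup\Big\{E_n^{(m)}(f):\ f=\sum c_kz^k,\ |c_k|\le\rho^{k^\alpha}\Big\}\ \asymp\ n^{\alpha/(1+\alpha)} .
\end{equation}
For the Fourier series the right-hand side would be $n^\alpha$. Theorem \ref{compare} then shows that neither algorithm dominates the other.

\begin{remark}
We know of no earlier lower estimate like (\ref{i1}) or (\ref{i2}). The lower estimates of greedy approximation theory, such as those in \cite{LT}, use specially built dictionaries, whereas here the dictionary is fixed. The estimates in \cite{BBCCZ} for best rational approximation of $z^N$ concern $n<N$, whereas (\ref{i1}) matters for $n\gg N$, where the best error is zero. The nearest phenomenon is the zigzag of steepest descent (\cite{Ak}), whose residual asymptotically reproduces itself up to a factor. Our construction starts from the double zero condition of \cite{DAFD}, which becomes the equation for the radius and the angle of rotation.
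\end{remark}

In \S 2 we collect properties of the operators $S_a$ and prove an upper estimate. In \S 3 we define the rotating polynomials, in \S 4 we solve the double zero equation for them, and in \S 5 we show that the resulting critical point is the global maximum. The rate (\ref{i2}) is deduced in \S 6, the algorithms are compared in \S 7, and \S 8 lists open questions. The decimal constants in \S\S 4--5 come from elementary functions and explicit one-dimensional integrals; no simulation of the algorithms is used. The letters $c,C$ denote positive constants.

\section{The Backward Shifts and an Upper Estimate}

The operator $S_a$ is the adjoint of multiplication by $\phi_a$. It is therefore a contraction, and it preserves $K_\theta=H^2\ominus\theta H^2$ for every finite Blaschke product $\theta$. Explicitly,
\begin{equation}\label{Sa}
S_af=-\bar af+(1-|a|^2)\frac{f-f(a)}{z-a}.
\end{equation}
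For $w\in\D$ let $U_wf=e_w\cdot(f\circ\phi_w)$, a unitary operator.

\begin{lemma}\label{basic}
(i) If $f(a)\ne0$, then $a$ is a critical point of $z\mapsto|\langle f,e_z\rangle|$ if and only if $(S_af)(a)=0$.

(ii) We have $|\langle U_wf,e_a\rangle|=|\langle f,e_{\phi_w(a)}\rangle|$, and $U_w^{-1}S_aU_w$ is a unimodular multiple of $S_{\phi_w(a)}$. Thus $U_w$, like a rotation, maps runs to runs up to unimodular factors.

(iii) If $f=e_a+\phi_a^2\varphi$ with $\|\varphi\|<1/2$, then $a$ is the only maximum point of $|\langle f,e_z\rangle|$, and $S_a^2f=\varphi$.
\end{lemma}

\textit{Proof of Lemma \ref{basic}.}
Part (i) is the identity $\partial_z[(1-|z|^2)|f(z)|^2]=(S_zf)(z)\overline{f(z)}$ from \cite[Lemma 1]{DAFD}. Part (ii) holds because $\phi_{\phi_w(a)}\circ\phi_w$ is a unimodular multiple of $\phi_a$. For (iii), let $z\ne a$ and $s=|\phi_a(z)|^2$. Then $|\langle f,e_z\rangle|\le\sqrt{1-s}+s\|\varphi\|<1=\langle f,e_a\rangle$. \qed

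\begin{lemma}\label{upper}
There are absolute constants $c,C$ such that, for every Blaschke product $\theta$ of degree $N$,
\[
E_n^{(m)}(f)\le C\sqrt N\,{\rm dist}(f,K_\theta)+e^{-cn/N}\|f\| .
\]
\end{lemma}

\textit{Proof of Lemma \ref{upper}.}
Put $M(\varphi)=\max_a|\langle\varphi,e_a\rangle|$. We first show
\begin{equation}\label{bern}
\|\varphi\|\le C_0\sqrt N\,M(\varphi),\qquad\varphi\in K_\theta .
\end{equation}
This is a weak form of Pekarskii's Bernstein-type inequality (\cite{Pe}); the following short proof is in the manner of \cite{Dy}. On the circle $\varphi=\theta\bar z\bar\psi$ with $\psi\in K_\theta$ and $\|\psi\|=\|\varphi\|$. Hence
\[
\|\varphi\|^2=\langle z\varphi\psi,\theta\rangle=\frac1\pi\int_\D\varphi\,\psi\,\overline{\theta'}\,dA .
\]
For $|w|=1$ and $0<s<1$ we have $|\varphi(sw)|\le M(\varphi)(1-s)^{-1/2}$ and $|\theta'(sw)|\le\min\{4|\theta'(w)|,(1-s)^{-1}\}$. So $\int_0^1|\varphi\theta'|(sw)\,ds\le8M(\varphi)|\theta'(w)|^{1/2}$. The mean of $|\theta'|$ on the circle is $N$. The Cauchy--Schwarz inequality and the radial maximal theorem for $\psi$ now give (\ref{bern}).

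Let $d={\rm dist}(f,K_\theta)$. Then ${\rm dist}(f_k,K_\theta)\le d$ for all $k$, so $M(f_k)\ge(\|f_k\|-d)/(C_0\sqrt N)-d$. This is at least $\|f_k\|/(2C_0\sqrt N)$ as long as $\|f_k\|\ge4C_0\sqrt N\,d$. The identity $\|f_{k+1}\|^2=\|f_k\|^2-M(f_k)^2$ gives the lemma. \qed

\section{Formulation of the Rotating Polynomials}

Two real parameters $(\sigma,T)$ will range over the rectangle $Q_m$, where
\[
Q_1=[0.69,\,0.725]\times[2.35,\,2.43],\qquad Q_2=[0.87,\,0.91]\times[2.48,\,2.54].
\]

\begin{theorem}[Rotating polynomials]\label{wave}
Let $m\in\{1,2\}$. For every sufficiently large $N$ there are $(\sigma,T)\in Q_m$ and a polynomial $p$ of degree $N$ with the following property. Put $r=e^{-\sigma/N}$ and $q=e^{2iT/N}$. Then $p$ has only one run, its parameters are $a_k=rq^{k-1}$, the remainder $p_{n+1}(z)$ is a multiple of $p(\bar q^{\,n}z)$, and
\[
E_n^{(m)}(p)=e^{-m\sigma n/N}\|p\|,\qquad n=0,1,2,\dots
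\]
\end{theorem}

The proof ends in \S 5. We write
\[
\kappa=\sigma/T,\quad\beta=m\kappa,\quad h=2/\kappa,\qquad\delta=\sigma/N,\quad d=T/N,\quad\varepsilon=\sinh\delta .
\]
We seek $p=\sum_{k=0}^Nc_kz^{N-k}$ such that
\begin{equation}\label{eig}
S_r^mp(z)=(-r)^mq^Np(\bar qz),\qquad (S_rp)(r)=0 .
\end{equation}
By (\ref{Sa}), $S_r=-r(I-Y)$ with $Yf=2\varepsilon(f-f(r))/(z-r)$. Let $g_k$ and $W_k$ be the coefficients of $z^{N-k}$ in $\frac12Yp$ and $\frac12Y^2p$. Horner's scheme gives $g_0=W_0=0$ and
\begin{equation}\label{horner}
g_{k+1}=rg_k+\varepsilon c_k,\qquad W_{k+1}=rW_k+2\varepsilon g_k ,
\end{equation}
and its last step yields $g_{N+1}=\varepsilon p(r)$ and $W_{N+1}=\varepsilon(Yp)(r)$. Put $G_k=mg_k-(m-1)W_k$. The first equation in (\ref{eig}) says $(1-q^k)c_k=2G_k$. It is therefore solved by
\begin{equation}\label{ck}
c_0=\frac1{m\varepsilon},\qquad c_k=(1+i\cot kd)\,G_k\quad(1\le k\le N).
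\end{equation}
This defines $p$ for every $(\sigma,T)$. We have $G_1=1$, $W_1=0$ and
\begin{equation}\label{rec}
G_{k+1}=(\cosh\delta+im\varepsilon\cot kd)\,G_k-(m-1)\varepsilon W_k .
\end{equation}
The second equation in (\ref{eig}) becomes the \emph{double zero equation}
\begin{equation}\label{dz}
G_{N+1}=W_{N+1}.
\end{equation}

To pass to the limit we use three linked variables: $\tau\in(0,\pi)$, $t=\tau/T$ and $\xi=\sigma(1-t)$. A prime on $G$, $W$ or $g$ means $d/d\xi$. The limit system is
\begin{equation}\label{ode}
G'=(m-1)W-im\cot\tau\;G,\qquad W'=W-2g,\qquad g=\frac{G+(m-1)W}{m}.
\end{equation}
For the pair $(\tau^{-i\beta}G,W)$ its coefficients are bounded near $\tau=0$. We take the solution for which this pair tends to $(1,0)$ as $\tau\to0$. It satisfies $|G|^2+(m-1)|W|^2=1$. Let $\Pi_k=\prod_{l<k}(1+i\beta/l)$ and $\nu=\Gamma(1+i\beta)d^{i\beta}$.

\begin{lemma}\label{euler}
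Uniformly in $(\sigma,T)\in Q_m$ and $1\le k\le N+1$, the sequences $G_k/\Pi_k$ and $W_k$ have increments $O(1/N)$, and
\[
\nu\,(G_k,W_k)=(G,W)\big|_{\tau=kd}+O\Big(\frac1k+\frac{\log N}N\Big).
\]
\end{lemma}

\textit{Proof of Lemma \ref{euler}.}
For $\tau=kd$ we have $\nu\Pi_k=\tau^{i\beta}(1+O(1/k))$ and
\[
\cosh\delta+im\varepsilon\cot\tau=1+\frac{i\beta}k+i\beta d\Big(\cot\tau-\frac1\tau\Big)+O(d^2).
\]
So the recursion for $(G_k/\Pi_k,\nu W_k)$ has matrices $I+O(d)$. The $k$-th matrix differs by $O(d/k)$ from the transition matrix of $(\tau^{-i\beta}G,W)$ over $[kd,(k+1)d]$. Summing these errors gives the assertion. \qed

\section{Solution of the Double Zero Equation}

Evaluating $G$ and $W$ at $\tau=T$, define
\[
\mathcal D(\sigma,T)=\tfrac12(W/G-1)\quad(m=1),\qquad\mathcal D(\sigma,T)=\sigma(G/W-1)\quad(m=2).
\]

\begin{lemma}\label{signs}
The function $\mathcal D$ is continuous on $Q_m$. Its real part has strictly opposite signs on the two sides $\sigma={\rm const}$, and its imaginary part has strictly opposite signs on the two sides $T={\rm const}$. Consequently (\ref{dz}) has a solution in $Q_m$ for all large $N$.
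\end{lemma}

\textit{Proof of Lemma \ref{signs}.}
By the Poincar\'e--Miranda theorem (see \cite{Ku}), a continuous complex function on a rectangle with this sign pattern has a zero. By Lemma \ref{euler}, the same quotients formed from $G_{N+1},W_{N+1}$ converge to $\mathcal D$ uniformly. So the last assertion follows from the others.

Write $\tau\cot\tau=1-\sum_{k\ge1}b_k\tau^{2k}$, where $b_k>0$, and put $T_*=\pi-T$ and
\[
J(\tau)=\frac1\tau\int_0^\tau s\cot s\,ds=1-\sum_{k\ge1}j_k\tau^{2k},\qquad j_k=\frac{b_k}{2k+1}=\frac19,\ \frac1{225},\ \frac2{6615},\ \frac1{42525},\dots
\]
The values $J(T)$ below follow from this series and the identity $TJ(T)=\pi\log(2\sin T)-T_*J(T_*)$.

\medskip
\emph{The case $m=1$.} Here $0.283<\kappa<0.309$, and (\ref{ode}) gives
\begin{equation}\label{D1}
\mathcal D=\int_0^\sigma e^{i\vartheta-\xi}d\xi-\frac12,\qquad\vartheta=\kappa L,\qquad L=\log\frac{\sin\tau}{\sin T}.
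\end{equation}
For $\tau<T_*$ we have $0<-L\le\log(T_*/\tau)$. On $(T_*,T)$ the function $L$ is positive and symmetric about $\pi/2$. The integrals of $|L|\,d\tau$ over these two intervals are $I_-=T_*J(T_*)$ and $I_+=I_--TJ(T)$. For $T=2.35$ we get $I_+<0.362$ and $I_->0.735$. For $T=2.43$ we get $0.502<I_+<0.503$ and $I_-<0.671$.

If $\sigma=0.69<\log2$, then $\re\mathcal D<0$. If $\sigma=0.725$, then $\cos\vartheta\ge1-\vartheta^2/2$ and $L<0.427$ give
\[
\re\mathcal D\ge\frac12-e^{-\sigma}-\frac{\kappa^3}2\Big(\int_0^{T_*}\log^2\frac{T_*}\tau\;e^{\kappa\tau-\sigma}d\tau+0.427\,I_+\Big)>0.0156-0.0148\,(0.792+0.215)>0 .
\]
The sign of $\im\mathcal D$ is that of $X=\kappa^{-1}\int_0^Te^{\kappa\tau}\sin(\kappa L)\,d\tau$. For $T=2.35$, the symmetry of $L$ and the inequality $\sin s\ge s-s^3/6$ for $s\ge0$ give
\[
X\le I_+e^{\kappa\pi/2}\cosh(0.78\kappa)-I_-+\kappa^2T_*e^{\kappa T_*}<-0.03 .
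\]
For $T=2.43$, the symmetry of $L$ and Chebyshev's integral inequality on $(0,T_*)$ give
\[
X\ge0.99\,I_+e^{\kappa\pi/2}-I_-\frac{e^{\kappa T_*}-1}{\kappa T_*}>0.02 .
\]

\emph{The case $m=2$.} Here $0.342<\kappa<0.367$. Let a dot denote $d/d\tau$. By (\ref{ode}), the function $R=\tau\dot W/W=\kappa\tau G/W$ satisfies
\[
\tau\dot R=R(1+i\beta\tau\cot\tau-R)-\kappa^2\tau^2,\qquad R=1+i\beta+O(\tau^2),
\]
and $\mathcal D=R(T)-\sigma$. Write $R=1+i\beta J+\eta$ and put
\[
\varrho=\tau^2+4\tau J\dot J,\qquad\Lambda(\tau)=\int_0^\tau\varrho(s)\,ds,\qquad\psi(s,\tau)=\int_s^\tau\Big(\frac{J(w)}w-\dot J(w)\Big)dw\ \ge\ \log\frac\tau s .
\]
Since $\tau\dot J=\tau\cot\tau-J$, the equation becomes $\frac{d}{d\tau}(\tau\eta)=-\kappa^2\varrho-(i\beta(J-\tau\dot J)+\eta)\eta$, that is,
\begin{equation}\label{eta}
\tau\eta(\tau)=-\kappa^2\int_0^\tau\varrho(s)\exp\Big(-i\beta\psi(s,\tau)-\int_s^\tau\frac{\eta(w)}w\,dw\Big)ds .
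\end{equation}
The series $\varrho=\tau^2/9+\cdots$ has nonnegative coefficients. Indeed, for $k\ge2$ Euler's identity $\sum_{0<l<k}b_lb_{k-l}=(2k+1)b_k$ gives $\sum_{0<l<k}j_lj_{k-l}\ge(2k+1)b_k/(k+1)^2\ge2j_k$, so the coefficient of $\tau^{2k}$ in $J^2$ is nonnegative. We need the values
\begin{gather*}
J(2.48)>0.007,\qquad-0.074<J(2.54)<-0.0739,\\
\Lambda(0.5)<0.005,\qquad\Lambda(2.48)>2.12,\qquad\Lambda(2.54)<2.56,\\
\int_0^T\varrho(s)\psi(s,T)^l\,ds<1.2\qquad(l=1,2;\ T\le2.54).
\end{gather*}
The last two integrals increase with $T$, and at $T=2.54$ they are about $1.05$ and $0.78$.

Positivity of the coefficients gives $\kappa^2\Lambda(\tau)/\tau\le\sigma^2(t^2/27+0.1192\,t^4)$ for $\tau\le T$. We claim that on $(0,T]$
\begin{equation}\label{etab}
|\eta(\tau)|\le1.05\,\kappa^2\Lambda(\tau)/\tau\le0.033\,t^2+0.104\,t^4 .
\end{equation}
By (\ref{eta}) this holds for small $\tau$. As long as it holds, $\int|\eta|\,dw/w\le0.0425$, so the exponential in (\ref{eta}) is within $0.044$ of $e^{-i\beta\psi}$. Then (\ref{eta}) returns (\ref{etab}) with $1.044$ in place of $1.05$. The claim follows by continuity. In particular $W\ne0$ on $(0,T]$.

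Now $\mathcal D=1-\sigma+i\beta J(T)+\eta(T)$. If $\sigma=0.87$, then $|\eta(T)|<0.125$, so $\re\mathcal D>0$. If $\sigma=0.91$, then
\[
-\re\eta(T)\ge\frac{\sigma^2}{T^3}\Big(0.956\,\Lambda(T)-0.6\,\beta^2\Big)\ge\frac{0.91^2}{2.48^3}\,(0.956\cdot2.12-0.324)>0.092,
\]
so $\re\mathcal D<0$. If $T=2.54$, then
\[
\im\eta(T)\le\frac{\kappa^2}T(1.2\,\beta+0.044\cdot2.56)<0.144\,\kappa<-\beta J(T),
\]
so $\im\mathcal D<0$. Finally let $T=2.48$. Then $\log(T/s)\le\psi(s,T)\le\log(T/s)+1$, so for $s\ge1/2$ the exponential in (\ref{eta}) has argument in $[-\pi,0]$. Hence $\im\eta(T)\ge-1.05\,\kappa^2\Lambda(0.5)/T>-0.001\kappa$, while $\beta J(T)>0.014\kappa$. So $\im\mathcal D>0$. \qed

\section{Optimality of the Selected Parameter}

For large $N$ let $(\sigma_N,T_N)\in Q_m$ solve (\ref{dz}), and let $p$ be the corresponding polynomial. It remains to show that the critical point $r$ is the one that the algorithm selects. Pass to any subsequence along which $(\sigma_N,T_N)$ converges, say to $(\sigma,T)$. Then $\mathcal D(\sigma,T)=0$. From now on we divide the solution of (\ref{ode}) by the value of $G$ at $\tau=T$, so that
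\[
G=W=g=1\ \text{ at }\xi=0,\qquad W=0\ \text{ at }\xi=\sigma .
\]
Use the coordinate $z=e^{i\delta\zeta}$, where $\zeta=x+iy$, $y>0$ and $|\delta x|\le\pi$. The point $z=r$ corresponds to $\zeta=i$. Put $v=1+i\zeta$ and
\begin{gather*}
\Phi_N(\zeta)=\frac{p(z)}{p(r)},\qquad F_N(\zeta)=\frac{|\langle p,e_z\rangle|}{|\langle p,e_r\rangle|},\\
\Phi(\zeta)=1+v\int_0^\sigma g\,e^{i\xi\zeta}d\xi,\qquad F=\sqrt y\,|\Phi|,\qquad A=\Big(\frac{2\pi\kappa}{1-e^{-2\pi\beta}}\Big)^{1/2}.
\end{gather*}
On the rectangles, $A/\sqrt\sigma<1.793$ for $m=1$ and $A/\sqrt\sigma<1.603$ for $m=2$.

\begin{lemma}\label{limit}
(i) $\Phi_N\to\Phi$ locally uniformly, and
\begin{equation}\label{FE}
\Phi(\zeta)=\frac{2i}{\zeta+i}+e^{2iT}B(\zeta)^m\,\Phi(\zeta-h),\qquad B(\zeta)=\frac{\zeta-i}{\zeta+i}.
\end{equation}

(ii) For fixed $y$, $|\Phi|\to Ae^{-\sigma y}$ as $x\to+\infty$, and $|\Phi|\to Ae^{-\pi\beta}e^{-\sigma y}$ as $x\to-\infty$.

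(iii) Outside some compact subset of the upper half-plane, $F\le0.8$, and $F_N\le0.8$ for all large $N$.
\end{lemma}

\textit{Proof of Lemma \ref{limit}.}
By the definition of $g_k$, we have $\Phi_N=1+(z-r)\sum_{k=1}^N(g_k/g_{N+1})z^{N-k}$. This converges to $\Phi$ by Lemma \ref{euler}. By (\ref{eig}), $p=\langle p,e_r\rangle e_r+(-r\phi_r)^mq^Np(\bar qz)$, and (\ref{FE}) is the limit of this identity.

Let $\gamma_k=i\beta\Pi_k/k$, with $\gamma_0=1$, be the Taylor coefficients of $(1-w)^{-i\beta}$. By (\ref{ck}) and Lemma \ref{euler},
\begin{equation}\label{split}
mg_{N+1}\Phi_N=\sum_{k=0}^N\gamma_kz^{N-k}+\frac1N\sum_{k=1}^Ns_kz^{N-k},\qquad s_k=O(1),\quad s_{k+1}-s_k=O(1/k),
\end{equation}
and $m|g_{N+1}|\to\sqrt m/|\Gamma(1+i\beta)|$. The function $(1-w)^{-i\beta}$ is bounded in $\D$ and $\gamma_k=O(1/k)$, so its partial sums are uniformly bounded. Hence $|\Phi_N|\le C$. Splitting the first sum at $k=N/2$ also gives
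\[
|\Phi_N|\le C|z|^{N/2}+\frac C{N(1-|z|)} .
\]
Since $F_N\le C\sqrt{N(1-|z|)}\,|\Phi_N|$, the function $F_N$ is uniformly small when $y$ is small, and also when $y$ and $N$ are large.

Let $y$ stay bounded and let $|x|$ be large. The second term in (\ref{split}) is $O(|x|^{-1}\log|x|)$: estimate the terms with $k\le N/|x|$ trivially and sum the others by parts. The same bound applies to $\sum_{k\le N}\gamma_k(1-|z|^k)z^{N-k}$. Also $\sum_{k>N}\gamma_ke^{-ik\delta x}=O(1/|x|)$. Therefore, uniformly in $N$,
\[
mg_{N+1}\Phi_N=z^N(1-e^{-i\delta x})^{-i\beta}+O(|x|^{-1}\log|x|).
\]
The main term has modulus $e^{-\sigma y}e^{\beta(\pm\pi-\delta x)/2}$ for $\pm x>0$. Moreover $|\Gamma(1+i\beta)|^2e^{\pi\beta}/m=A^2$. This proves (ii). It also proves (iii), because $A\sqrt y\,e^{-\sigma y}\le A/\sqrt{2e\sigma}<0.77$. \qed

\begin{lemma}\label{max}
We have $F(\zeta)<1$ for $\zeta\ne i$, and $F(\zeta)\le e^{-c|\zeta-i|^2}$ near $i$.
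\end{lemma}

\textit{Proof of Lemma \ref{max}.}
Since $F(i)=1$, Lemma \ref{limit}(iii) shows that $F$ attains a maximum, which is at least $1$. We confine the maximum points to a horizontal strip and then examine its middle and its two ends. Note that, by (\ref{ode}),
\[
g-g'=(1+i\cot\tau)G=\frac{2G}{1-e^{2i\tau}} .
\]

\emph{Step 1: the strip.} At a maximum point $d\Phi/d\zeta=i\Phi/(2y)$. Integration by parts then gives
\[
\Big(\sigma-\frac1{2y}\Big)\Phi=\sigma\Phi+i\frac{d\Phi}{d\zeta}=\int_0^\sigma(\sigma-\xi)(g-g')e^{i\xi\zeta}d\xi .
\]
From (\ref{ode}) and $|G|^2+(m-1)|W|^2=m$ we get $|G|^2\le1+2(m-1)\xi$. Since $F\ge1$ at the point, the Cauchy--Schwarz inequality yields
\[
\Big|1-\frac1{2\sigma y}\Big|^2\le\frac\sigma2\int_0^1\frac{t^2\,(1+2(m-1)\sigma(1-t))}{\sin^2Tt}\,dt .
\]
The right-hand side is increasing in $\sigma$ and convex in $T$. Its values at the corners show that it is below $0.43^2$ on $Q_1$ and below $0.61^2$ on $Q_2$. So all maximum points lie in the strip
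\begin{equation}\label{strip}
0.48\le y\le1.28\quad(m=1),\qquad0.34\le y\le1.5\quad(m=2).
\end{equation}
From now on $\zeta$ lies in this strip. Put $u=\re v=1-y$, and let $x_0=4$ for $m=1$ and $x_0=3$ for $m=2$.

\medskip
\emph{Step 2: $|x|\le x_0$.} Let $\omega=\frac12We^{-\xi}$. Then $\omega'=-ge^{-\xi}$, so $\Phi=1+\frac v2+v^2\int_0^\sigma\omega e^{\xi v}d\xi$. Subtracting Taylor's formula for $e^{v/2}$ gives
\[
\Phi=e^{v/2}(1+v^2\Theta),\qquad\Theta=\int_0^\sigma\big(\omega-(\tfrac12-\xi)_+\big)e^{(\xi-1/2)v}d\xi .
\]
We compare $\omega$ with the elementary function
\[
\omega_0=e^{-\xi}-\tfrac12\quad(m=1),\qquad\omega_0=\tfrac12\,t\,e^{-\xi}\quad(m=2).
\]
Put $V=\omega_0-(\frac12-\xi)_+$ and, with integrals over $0\le\xi\le\sigma$,
\[
\mu_0=\int V,\quad\mu_1=\int(\xi-\tfrac12)V,\quad\mu_2=\int(\xi-\tfrac12)^2|V|,\quad\Delta=\int|\omega-\omega_0|\,e^{(\xi-1/2)u}.
\]
The following bounds hold, and the last column defines a number $c_*$.
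\[
\begin{array}{c|cccccc}
m&|v|^2\le&\mu_0\in&|\mu_1|\le&\mu_2\le&\Delta\le&c_*\\\hline
1&16.28&[0.0281,\,0.0285]&0.0018&0.00056&0.0197&0.037\\
2&9.44&[0.041,\,0.047]&0.0006&0.0012&0.034&0.047
\end{array}
\]
The $\mu_l$ are elementary integrals depending only on $\sigma$. We verify the bounds for $\Delta$.

Let $m=1$. Then $\omega-\omega_0=\int_0^\xi(1-e^{i\vartheta(s)})e^{-s}ds$, with $\vartheta$ from (\ref{D1}) regarded as a function of $\xi$. The integral $\int_0^\xi e^{-s}\sin\vartheta\,ds$ increases to a value above $0.01$ while $\vartheta>0$. It then decreases to its final value $\im\mathcal D=0$, apart from oscillations smaller than $10^{-4}$ on the tiny interval where $\vartheta<-\pi$. Hence
\[
|\omega-\omega_0|\le\int_0^\xi(\vartheta_++\tfrac12\vartheta^2)e^{-s}ds .
\]
Insert this in $\Delta$ and interchange the integrations. Where $\vartheta(s)>0$ we have $s<0.513$ and $\vartheta<0.128$, and the mean of $e^{(\xi-1/2)u}$ over $[s,\sigma]$ is below $1.065$. For fixed $t$, $\vartheta_+$ increases with $\sigma$ and with $T$, since $\partial_T(L/T)=T^{-2}\int_\tau^Tw\sin^{-2}w\,dw$. So $\int_0^\sigma\vartheta_+(\sigma-s)e^{-s}ds$ is largest at the corner $(0.725,2.43)$, where it is below $0.0169$. Where $\vartheta(s)<0$ we use $|L|\le\log(T_*/\tau)$, $e^{-s}<0.633$ and $e^{(\xi-1/2)u}<1.125$. Altogether
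\[
\Delta\le1.065\cdot1.064\cdot0.0169+0.633\cdot1.125\cdot\kappa^4T_*^2/8<0.0197 .
\]

Let $m=2$. Integrating $R=\tau\dot W/W$ gives
\[
W=t\exp\Big(-i\beta\Psi-\int_\tau^T\frac{\eta(s)}s\,ds\Big),\qquad\Psi=\int_\tau^T\frac{J(s)}s\,ds=\log\frac1t-\sum_{k\ge1}\frac{j_kT^{2k}}{2k}(1-t^{2k}).
\]
The first four terms of the sum show that $\Psi\le\log\frac1t-0.341(1-t^2)-0.057(1-t^4)$. This majorant is at least $0.09\log\frac1t$, while $\Psi\ge-0.074\log\frac1t$, so it also bounds $|\Psi|$. Together with (\ref{etab}) we obtain
\[
|W/t-1|\le\beta|\Psi|+0.017(1-t^2)+0.027(1-t^4)\le\ell(t),\qquad\ell(t)=0.734\log\tfrac1t-0.248(1-t^2).
\]
Therefore $\Delta\le0.455\,e^{-u/2}\int_0^1t\,\ell(t)\,e^{-0.87(1-t)(1-u)}dt$. This expression is convex in $u$, and it is below $0.034$ at $u=-1/2$ and at $u=1$. The table is verified.

For $\re w\le0.3$ we have $|e^w-1-w|\le0.555|w|^2$. Hence
\[
|\Theta-c_*|\le|\mu_0-c_*+\mu_1v|+0.555\,\mu_2|v|^2+\Delta .
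\]
The three terms are at most $0.0122$, $0.00507$, $0.0197$ for $m=1$, and at most $0.00665$, $0.00629$, $0.034$ for $m=2$. In both cases $|\Theta-c_*|\le c_*-c$ with $c>0$. Since $|1+c_*v^2|^2=(1-c_*|v|^2)^2+4c_*u^2$, we get
\[
|1+v^2\Theta|\le|1+c_*v^2|+(c_*-c)|v|^2\le1-c|v|^2+\frac{2c_*u^2}{1-c_*|v|^2}\le1-c|v|^2+0.187\,u^2 .
\]
On the other hand $\sqrt{1-u}\,e^{u/2}\le e^{-0.189u^2}$ for $-1/2\le u<1$. Thus $F\le e^{-c|v|^2}$ for $|x|\le x_0$.

\medskip
\emph{Step 3: two auxiliary solutions of (\ref{FE}).} Continue the solution of (\ref{ode}) along the rays $\xi=\pm is$, $s\ge0$, and put
\[
\Phi_\pm(\zeta)=\int_0^{\pm i\infty}(g-g')e^{i\xi\zeta}d\xi .
\]
On these rays $e^{2i\tau}=e^{2iT\pm hs}$. So $|1-e^{2i\tau}|\ge|\sin2T|\max(1,e^{\pm hs})$ and $\cot T\le\re\cot\tau<0$. By (\ref{ode}), $|G|\le e^{(m-1)s}$ on the upper ray and $|G|\le e^{x_1s}$ on the lower ray, where $x_1=m-1+m|\cot T|$. The function $W$ obeys the same bounds up to a factor $1+2s$. Therefore
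\begin{equation}\label{rays}
|\Phi_+|\le\frac2{|\sin2T|\,(x+h-m+1)}\quad(x>m-1),\qquad|\Phi_-|\le\frac2{|\sin2T|\,(|x|-x_1)}\quad(x<-x_1).
\end{equation}
Let a hat denote the integral against $e^{i\xi\zeta}$ along the ray. In the half-planes of (\ref{rays}), integration by parts and the identity $e^{2i\tau}=e^{2iT}e^{-ih\xi}$ give
\[
\Phi_\pm=1+v\hat g,\qquad2\hat g=1+v\hat W,\qquad e^{2iT}\Phi_\pm(\zeta-h)=\Phi_\pm(\zeta)-2\big(m\hat g-(m-1)\hat W\big).
\]
Eliminating $\hat g$ and $\hat W$ and using $B=v/(v-2)$, we find that $\Phi_\pm$ satisfies (\ref{FE}). So in these half-planes
\begin{equation}\label{hom}
|(\Phi-\Phi_\pm)(\zeta)|=|B(\zeta)|^m\,|(\Phi-\Phi_\pm)(\zeta-h)| .
\end{equation}

\emph{Step 4: $x\ge x_0$.} Iterate (\ref{hom}) to the right and use Lemma \ref{limit}(ii). Since $|B|^{-2}\le1+4y/x^2$,
\[
|\Phi-\Phi_+|=Ae^{-\sigma y}\prod_{j\ge1}|B(\zeta+jh)|^{-m}\le A\exp\Big(-\sigma y+\frac{\beta y}{x+h/2}\Big).
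\]
Add (\ref{rays}) and put $s=\sigma y$, so that $s<1.37$. We obtain
\begin{align*}
F&\le\sqrt s\,(1.793\,e^{-0.941s}+0.227)<0.97&&(m=1),\\
F&\le\sqrt s\,(1.603\,e^{-0.859s}+0.302)<0.992&&(m=2).
\end{align*}

\emph{Step 5: $x\le-x_0$.} Iterating (\ref{hom}) to the left gives $|\Phi-\Phi_-|\le Ae^{-\pi\beta}e^{-\sigma y}$. Apply this and (\ref{rays}) at the point $\zeta-mh$:
\[
F(\zeta-h)\le0.316+0.246=0.562\quad(m=1),\qquad F(\zeta-2h)\le0.080+0.263=0.343\quad(m=2).
\]
Put $Z=\sqrt{1-|B|^2}=2\sqrt y/|\zeta+i|$. By (\ref{FE}),
\[
F(\zeta)\le Z(\zeta)+(1-Z(\zeta)^2)^{m/2}F(\zeta-h),
\]
and the right-hand side increases with $Z$ in the ranges used below. For $m=1$ we have $Z(\zeta)<0.492$, so $F(\zeta)<0.99$. For $m=2$ we have $Z(\zeta-h)<0.278$, so $F(\zeta-h)<0.595$. Since $Z(\zeta)<0.628$, this gives $F(\zeta)<0.99$.

Steps 2, 4 and 5 cover the strip (\ref{strip}). So $i$ is the only maximum point. \qed

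\medskip
\textit{Proof of Theorem \ref{wave}.}
Suppose that, for infinitely many $N$, the point $r$ is not the unique maximum point of $|\langle p,e_z\rangle|$. Choose the convergent subsequence above among these $N$. By Lemma \ref{limit}(i), $F_N\to F$ locally uniformly, and near $i$ the convergence holds with all derivatives. By Lemma \ref{max}, the Hessian of $F$ at $i$ is negative definite. So for large $N$ the function $F_N$ is strictly concave in a fixed disc about $i$. By (\ref{eig}) and Lemma \ref{basic}(i), $i$ is a critical point of $F_N$, and $F_N(i)=1$. Outside that disc $F_N<1$ for large $N$, by Lemmas \ref{max} and \ref{limit}(iii). This is a contradiction.

Thus $a_1=r$ for all large $N$, and $p_2(z)=(-r)^mq^Np(\bar qz)$ by (\ref{eig}). Rotation invariance and induction give the theorem. \qed

\section{Convergence Rate for Analytic Signals}

For $0<\rho<1$ and $\alpha>0$, let $\mathcal A(\rho,\alpha)$ be the set of functions $\sum c_kz^k$ with $|c_k|\le\rho^{k^\alpha}$ for all $k$. The cases $\alpha<1$, $\alpha=1$ and $\alpha>1$ give classes of Gevrey, analytic and entire signals.

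\begin{theorem}[Sharp rate]\label{rate}
There are $c,C>0$, depending on $\rho$ and $\alpha$, such that for $m=1,2$ and all large $n$,
\[
\exp\big(-Cn^{\alpha/(1+\alpha)}\big)\le\sup_{f\in\mathcal A(\rho,\alpha)}E_n^{(m)}(f)\le\exp\big(-cn^{\alpha/(1+\alpha)}\big).
\]
Moreover, for every sequence of positive numbers $w_k$,
\[
\liminf_{n\to\infty}\ \sup\Big\{E_n^{(m)}(f)^{1/n}:\ f=\sum c_kz^k\in H^2(\D),\ |c_k|\le w_k\Big\}\ge1 .
\]
\end{theorem}

\textit{Proof of Theorem \ref{rate}.}
Take $N=\lceil n^{1/(1+\alpha)}\rceil$. Lemma \ref{upper} with $\theta=z^N$ gives the upper estimate. Let $p$ be the polynomial of Theorem \ref{wave}, normalized by $\|p\|=1$. Then $\rho^{N^\alpha}p$ belongs to $\mathcal A(\rho,\alpha)$, and its error is at least $\rho^{N^\alpha}e^{-2n/N}$. This is the lower estimate. Finally, for each fixed large $N$ some positive multiple of $p$ satisfies $|c_k|\le w_k$. So the lower limit is at least $e^{-2/N}$ for every large $N$. \qed

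\section{Double AFD Against Core AFD}

\begin{theorem}[Neither algorithm dominates]\label{compare}
(i) There is $f\in H^2(\D)$ such that, for all $n\ge1$,
\[
E_n^{(2)}(f)\le2\cdot4^{-n},\qquad E_n^{(1)}(f)\ge e^{-C\sqrt n}.
\]

(ii) For all large $N$ there are rational functions $f^{[N]}$, analytic and uniformly bounded in a fixed neighbourhood of $\overline\D$, such that, for all $n\ge1$,
\[
E_n^{(1)}(f^{[N]})\le C\,2^{-n},\qquad E_n^{(2)}(f^{[N]})\ge c\,10^{-N}e^{-2n/N},
\]
with $c,C$ independent of $N$. For $N=\lceil\sqrt n\,\rceil$ the last bound is at least $e^{-C\sqrt n}$.

(iii) If a run of one algorithm converges geometrically on $f\in H^2(\D)$, then the error of the other algorithm on $f$ is $O(e^{-c\sqrt n})$ for some $c>0$.
\end{theorem}

\textit{Proof of Theorem \ref{compare}.}
(iii) Take $\theta=\prod_{l\le k}\phi_{a_l}^m$ from the geometrically convergent run. Then ${\rm dist}(f,K_\theta)=E_k^{(m)}(f)$. Apply Lemma \ref{upper} to the other algorithm with $k=\lceil\sqrt n\,\rceil$.

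\medskip
(i) Consider first Core AFD of $1+z^2/4$. It selects $0$ and leaves $z/4$. For a remainder $\lambda(z-a)$ with $|a|<1$, every maximum point $a'$ satisfies $2|a'|^2+|a||a'|=1$, so $|a'|\ge1/2$. The next remainder is $-\overline{a'}\lambda(z-a')$. Thus the error after $l$ steps is at least $2^{-l-2}$.

We now place copies of this function far apart. Given points $w_0,w_1,\dots$ in $\D$, let $(z_0,z_1,\dots)=(w_0,w_0,w_1,w_1,\dots)$ and
\[
f=\sum_{k\ge0}4^{-k}e_{z_k}\prod_{j<k}\phi_{z_j}^2 .
\]
The terms are orthogonal. By Lemma \ref{basic}(iii), D-AFD removes them one at a time, so $E_n^{(2)}(f)=4^{1-n}/\sqrt{15}$.

We claim that for each $l\ge1$ there is $D_l$ with the following property. If every $w_j$ with $l\le j<2l$ has hyperbolic distance at least $D_l$ from all the other points, then
\begin{equation}\label{blocks}
E_{l^2}^{(1)}(f)\ge16^{-2l}2^{-l-2}.
\end{equation}
Otherwise there is a sequence of configurations, with these distances tending to infinity, and of runs $(a_k)$ violating (\ref{blocks}). Pass to a subsequence along which $\phi_{w_j}(a_k)$ converges in $\overline\D$ for all $k\le l^2$ and $l\le j<2l$. For each $k$, at most one $j$ gives a limit inside $\D$. So for some $j$ at most $l$ of the limits lie inside $\D$. Fix this $j$.

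Along a further subsequence, $U_{w_j}^{-1}f$ converges weakly to a unimodular multiple of $16^{-j}(1+z^2/4)$. Indeed, the images of the terms belonging to the other points tend to zero locally uniformly, and their norms are summable. Now follow the run, using Lemma \ref{basic}(ii). If $a=\phi_{w_j}(a_k)$ tends to the circle, then $\phi_a$ tends boundedly and almost everywhere on the circle to a unimodular constant. The $k$-th step then only multiplies the weak limit by such a constant. If $a$ tends to a point of $\D$, that point is a maximum point for the weak limit, because weak convergence implies locally uniform convergence. The weak limit then undergoes one step of Core AFD.

After $l^2$ steps the weak limit therefore has norm at least $16^{-j}2^{-l-2}$. By weak lower semicontinuity of the norm, this contradicts the failure of (\ref{blocks}), and the claim is proved. Choose $0<w_0<w_1<\cdots<1$ with the hyperbolic distance from $w_{j-1}$ to $w_j$ at least $\max_{l\le j}D_l$. Then (\ref{blocks}) holds for all $l$, and (i) follows since the error decreases with $n$.

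\medskip
(ii) We hide a rotating polynomial of D-AFD behind four terms. D-AFD removes these terms exactly and is left with the polynomial. Core AFD instead falls into a cycle that destroys it.

\emph{The cycle.} Let $K={\rm span}\{e_{1/2},e_{-1/2}\}$ and $\chi_s=(z+s)/(1-z^2/4)\in K$. For $1/2\le s\le1$ the Taylor coefficients of $\chi_s$ are positive. So the maximum points of $|\langle\chi_s,e_z\rangle|$ are positive, and they are nondegenerate in the angular direction. The critical point equation is
\begin{equation}\label{crit}
\frac1{z+s}+\frac{2z}{4-z^2}=\frac{\bar z}{1-|z|^2}.
\end{equation}
On $[0,1)$ the second derivative of $\log|\langle\chi_s,e_z\rangle|$ is at most $-(z+s)^{-2}-1/2$, and the first derivative is positive at $z=1/2$. Hence there is a unique maximum point $s'\in(1/2,1)$, it is nondegenerate, and $|ds'/ds|\le2/3$. The remainder $S_{s'}\chi_s$ lies in $K$ and vanishes at $s'$, so it is a nonzero multiple of $\chi_{s'}(-z)$.

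Thus the parameters of Core AFD of $\chi_{1/2}$ converge to the cycle $b,-b$, where $b$ is the fixed point of $s\mapsto s'$. By (\ref{crit}), $b^4+9b^2=4$, so $b=0.651\ldots$ The cycle also attracts complex perturbations of $s$. Indeed, by (\ref{crit}) an imaginary perturbation at $s=b$ is multiplied by a positive number smaller than
\[
\frac{(2b)^{-2}}{(1-b^2)^{-1}-(2b)^{-2}}<0.52 .
\]
On $K$ the operator $S_{-b}S_b$ is the scalar $\lambda=\phi_b(1/2)\phi_{-b}(1/2)$, and $0.19<|\lambda|<0.2$.

\emph{Stability in a larger space.} Let $\mathcal H$ be the image under $U_b$ of the Hilbert space of series $\sum c_kz^k$ with norm $(\sum100^k|c_k|^2)^{1/2}$. Up to equivalence of norms, $\mathcal H$ consists of the functions that vanish at infinity in the Hardy space of the spherical disc $\Omega=\{|\phi_b|<10\}$. This disc contains $\overline\D$, $\pm2$ and $\infty$, so the sum $\mathcal X=K+\mathcal H$ is direct. Each $S_a$ preserves both summands and depends smoothly on $a$. On $\mathcal H$ we have $\|S_b\|=1/10$. Also $\|S_{-b}\|\le1$ there, because $S_{-b}$ is a disc automorphism applied to $S_b$.

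The maximum points found above are unique and nondegenerate, so they depend smoothly on the function. Hence two steps of Core AFD define a smooth map of the projective space of $\mathcal X$ near its fixed point $[\chi_b]$. The derivative of this map is block triangular. On $K/\mathbb C\chi_b$ it is a contraction, as shown above. On $\mathcal X/K$ it equals $\lambda^{-1}S_{-b}S_b$, whose norm is less than $0.1/0.19$. So the fixed point is attracting. Since $|\lambda|<1/4$, there is a neighbourhood $\mathcal U$ of $\chi_{1/2}$ in $\mathcal X$ such that
\begin{equation}\label{basin}
E_n^{(1)}(\varphi)\le C\,2^{-n}\qquad\text{for all }\varphi\in\mathcal U\text{ and all }n .
\end{equation}

\emph{The functions.} Let $p$ be the polynomial of Theorem \ref{wave} for $m=2$, with $\|p\|=1$. Put
\[
\varphi_N=U_b\big(1+\alpha_Nz^2+10^{-N-6}z^4p\big),\qquad
f^{[N]}=e_{-1/2}+\tfrac14\phi_{-1/2}^2\big(e_{1/2}+\epsilon\,\phi_{1/2}^2\varphi_N\big),
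\]
where $0<\epsilon<1/4$ and $\alpha_N$ is chosen so that $\varphi_N(2)=0$. Since $|\phi_b(2)|\approx4.45$, we have $0.04<|\alpha_N|<0.06$. The functions $\varphi_N$ are bounded in $\mathcal H$, so the $f^{[N]}$ are uniformly bounded near $\overline\D$.

By Lemma \ref{basic}(iii), D-AFD selects $-1/2,\,1/2,\,b,\,b$ and leaves $\frac14\epsilon\,10^{-N-6}U_bp$. Theorem \ref{wave} and Lemma \ref{basic}(ii) give the lower bound for $E_n^{(2)}$.

Core AFD selects $-1/2$ and leaves
\[
\tfrac{\sqrt3}8\chi_{1/2}+\tfrac\epsilon4\,\phi_{-1/2}\phi_{1/2}^2\varphi_N .
\]
The function $\phi_{-1/2}\phi_{1/2}^2\varphi_N$ vanishes at infinity. Because $\varphi_N(2)=0$, its only possible singularities in $\Omega$ are simple poles at $\pm2$. So it lies in $\mathcal X$, with norm bounded independently of $N$. For a small fixed $\epsilon$, (\ref{basin}) gives the upper bound for $E_n^{(1)}$. \qed

\section{Concluding Remarks and Questions}

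\begin{remark}
The lower estimate in Theorem \ref{rate} is a worst-case statement: the extremal polynomial depends on $n$, and each fixed rotating polynomial is expanded at a geometric rate, with ratio close to $1$. We do not know whether a single function analytic near $\overline\D$ can have $\limsup E_n^{(m)}(f)^{1/n}=1$. Likewise, part (ii) of Theorem \ref{compare} uses a family of functions, while part (i) uses a single one.
\end{remark}

\begin{remark}
Theorem \ref{rate} determines the power of $n$ in the exponent but not its coefficient. Are the polynomials of Theorem \ref{wave} asymptotically the slowest of their degree?
\end{remark}

\begin{remark}
Our examples are special, and they do not conflict with the experiments in \cite{DAFD}. They show that a theorem asserting the superiority of D-AFD needs a structural or probabilistic hypothesis on the signal, since analyticity and even rationality are not enough. It would be interesting to find such a hypothesis.
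\end{remark}

\end{document}
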